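# Non-crossing trees in the Assignment Problem on curved surfaces: a classification and a sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Assignment Problem with $n+1$ sources and $n$ sinks, the optimal matchings obtained by omitting one source at a time determine a spanning tree $\bar H$ on the sources. Caracciolo, Sicuro and Sportiello proved that, for the quadratic cost on a flat surface, the geodesic edges of $\bar H$ never cross, and that curvature destroys this property. We extend their theorem beyond flat surfaces in two ways. (1) On any closed connected Riemannian surface, for the quadratic cost and i.i.d. points with a common smooth positive density, $\bar H$ is almost surely non-crossing for all large $n$. If the surface is not flat, the probability of a crossing is $n^{-2}$ up to powers of $\log n$, from above and from below. (2) We determine all complete connected surfaces, and all continuous strictly increasing functions of the distance, for which $\bar H$ is non-crossing in every generic instance. Besides the flat surfaces with the quadratic cost, these are the hyperbolic surfaces with the cost $\log\cosh d$ and the round projective plane with the cost $-\log\cos d$, up to rescaling and additive constants.

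## 1. Introduction

### 1.1. A summary of results

Throughout, $\Omega$ is a smooth, complete, connected Riemannian surface without boundary, with distance $d$ and Gauss curvature $K$. Place on it $n+1$ points $x_a$, $a\in A$, and $n$ points $y_b$, $b\in B$, and give the edge $(a\,b)$ the weight $f(d(x_a,y_b))$. Call $M_a$ the optimal matching between $A\smallsetminus a$ and $B$.

For generic weights, $H=\bigcup_aM_a$ is a spanning tree in which every $B$-vertex has degree 2. Replacing each path $(a,b,a')$ by a single edge gives the *projected tree* $\bar H$ on $A$. As in [1], this edge is drawn as the shortest geodesic from $x_a$ to $x_{a'}$ that is homotopic to the broken geodesic through $y_b$.

The geometric theorem of Caracciolo, Sicuro and Sportiello [1, Section 8] states that $\bar H$ is non-crossing when $f$ is quadratic (the case "$p=2$") and $\Omega$ is flat. For the same cost, they construct crossing instances near any point where $K\ne0$ [1, Appendix B.3]. An extension to curved surfaces must therefore either exclude some instances or change the cost. We carry out both.

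First, keep the quadratic cost. Let $\Omega$ be closed, and let the $2n+1$ points be i.i.d. with a smooth positive density. In Theorems 5.3 and 6.4 we prove that, if $\Omega$ is not flat, then for all large $n$
$$
\frac{1}{n^2(\log n)^{C}}\;\le\;\mathbb P(\bar H\text{ has a crossing})\;\le\;\frac{C(\log n)^{29}}{n^2}. \tag{1}
$$
So in the Random Assignment Problem the whole tree is embedded with high probability, whatever the curvature and the topology. The exponent 2 is the same on every closed surface that is not flat.

The reason for this exponent is the following. Up to logarithms, the edges have length $n^{-1/2}$, and at this scale curvature perturbs the costs by a relative amount $1/n$. A crossing forces *three* reduced costs to be as small as this perturbation, and there are about $n$ places where this can happen. The bound on the length is needed for all edges at once. It comes from a deterministic estimate, Theorem 4.2: on a closed surface, if both empirical measures are within $\varepsilon$ of the smooth reference measure in the $W_\infty$ distance, then no edge of $H$ is longer than $C\varepsilon\log(1/\varepsilon)$.

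Second, ask for the non-crossing property in every generic instance, and let $f$ be any continuous strictly increasing function. In Theorem 3.6 we prove that the property holds if and only if $K$ is constant, $\Omega$ is not a sphere, and $f$ is an increasing affine function of
$$
f_K(r)=\begin{cases}|K|^{-1}\log\cosh(\sqrt{|K|}\,r)&K<0,\\ r^2/2&K=0,\\ -K^{-1}\log\cos(\sqrt K\,r)&K>0.\end{cases}\tag{2}
$$
In particular, closed surfaces of every genus $\ge2$ carry an exact non-crossing theorem. Outside this list, crossings occur already at $n=3$.

All our results concern the setting above, called the first bipartite standard setting in [1]. We do not treat the variant with a reservoir, nor the conjectures of [1] on scaling limits.

### 1.2. A perspective from Optimal Transport

This section describes the earlier work on which we build. It is not needed in order to follow the proofs.

The tree structure of $H$ goes back to the linkage property of coherent matching fields, due to Sturmfels and Zelevinsky [2] (see also [3]). Its description through a simultaneous Hungarian gauge and a transportation problem is in [1]. From [1] we also take the idea of separating two edges by a level set of a difference of costs.

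The gauge defines a Laguerre diagram [4]. It is known that the costs (2) have geodesically convex Laguerre cells in the model spaces [5, 6], and weighted diagrams on piecewise hyperbolic surfaces are studied in [7]. Convexity of cells is related to the Ma–Trudinger–Wang condition [8], which Lee and Li [9] verified for $\log\cosh d$ in curvature $-1$.

The result closest to the converse part of Theorem 3.6 is by Gusakova and Spanos [10]. They show that, in Euclidean and in hyperbolic space, totally geodesic weighted bisectors force the costs (2). The principle that flat bisectors force constant curvature is due to Busemann [11]. Our classification starts instead from the absence of crossings in $\bar H$, on a surface whose metric and topology are arbitrary.

On the probabilistic side, we use the bottleneck matching bound of Leighton and Shor [12], in its version for manifolds [13]. That bound concerns a different matching from the one that is optimal at $p=2$. For the latter, the linearisation of the Monge–Ampère equation was proposed in [14], and justified on closed surfaces in an $L^2$ sense in [15, 16]. Estimates down to the microscopic scale were obtained in Euclidean space by Goldman, Huesmann and Otto [17]. Theorem 4.2 is in the same spirit, but we prove it by a single blow-up. The conditioning used in Section 5 is a relative of the isolation lemma [18].

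Finally, [1, Appendix B.3] reports numerically that, at $n=3$ on flat domains, the crossing probability vanishes like $|p-2|^3$. We do not prove this law, but its exponent agrees with the three small reduced costs found here.

## 2. Matching trees and their gauge

Let $f:(0,\operatorname{diam}\Omega)\to\mathbb R$ be continuous and strictly increasing, and write
$$
c(x,y)=f(d(x,y)),\qquad \phi_{y,y'}(x)=c(x,y)-c(x,y').
$$
We denote by $w(M)$ the weight of a matching $M$, and by $\mathbb B(x,r)$ a ball.

**Definition 2.1.** An instance is *generic* if its points are distinct, no $x_a$ is in the cut locus of a $y_b$, and the alternating sum of the weights along every cycle is non-zero. The tree $\bar H$ is *non-crossing* if its edges are simple arcs that meet only at common vertices.

All the crossings that we construct are transversal, and interior to both edges. Our results thus do not depend on whether degenerate contacts are counted.

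A *gauge* is a pair of vectors $(\lambda_a),(\mu_b)$ whose *reduced costs*
$$
s_{ab}=c(x_a,y_b)-\lambda_a-\mu_b
$$
are all non-negative. The next lemma is essentially contained in [1]. We include a short proof.

**Lemma 2.2.** *Suppose that the zero set of $s$ is a spanning tree $T$ whose $B$-vertices have degree 2. Then each $M_a$ is unique, and is obtained by rooting $T$ at $a$ and matching every $B$-vertex to its child. Moreover $H=T$, and $\lambda_a+w(M_a)$ does not depend on $a$.*

*Every generic instance has such a gauge, and $H$ supports an optimal coupling of the two empirical measures.*

*Proof.* A matching $M$ omitting $a$ has weight $\sum\lambda+\sum\mu-\lambda_a+\sum_Ms$. The forest $T\smallsetminus a$ has exactly one perfect matching, namely the one described. The edge $(a\,b)$ of $T$ is used when the root is the other neighbour of $b$. This proves the first part.

For the second part, solve the transportation problem with supplies $n$ and demands $n+1$, and let $(\lambda,\mu)$ be an optimal dual solution. The zero set $T$ of $s$ contains the support of the optimal plan. This support is connected and spanning, because $n$ and $n+1$ are coprime. By genericity $T$ has no cycle, so it is a tree with $2n$ edges. Each demand exceeds each supply, so every $B$-vertex has degree at least 2, hence exactly 2. ∎

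From now on we always use such a gauge. The function $\psi=\phi_{y_b,y_{b'}}-\mu_b+\mu_{b'}$ satisfies $\psi(x_a)=s_{ab}-s_{ab'}$. Therefore
$$
\psi(x_a)\le0\ \text{ if }(a\,b)\in H,\qquad \psi(x_a)\ge0\ \text{ if }(a\,b')\in H. \tag{3}
$$

The following observation will provide independence in random instances.

**Lemma 2.3.** *In a generic instance, let $F\subseteq M_a\cap M_{a'}$. Then $\lambda_a-\lambda_{a'}$ is unchanged when the endpoints of the edges of $F$ are deleted from the instance.*

*Proof.* We have $\lambda_a-\lambda_{a'}=w(M_{a'})-w(M_a)$, and the matchings $M_a\smallsetminus F$ and $M_{a'}\smallsetminus F$ are optimal in the smaller instance. ∎

In order to construct crossings we need a criterion at $n=3$, in the spirit of the valid matrices of [1]. Write $\phi_{ij}=\phi_{y_i,y_j}$.

**Lemma 2.4.** *The tree $H$ is the path $(x_1,y_1,x_2,y_2,x_3,y_3,x_4)$ provided that*
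$$
\begin{gathered}
\phi_{12}(x_1)<\phi_{12}(x_2)<\min\{\phi_{12}(x_3),\phi_{12}(x_4)\},\\
\phi_{23}(x_2)<\phi_{23}(x_3)<\phi_{23}(x_4),\qquad \phi_{13}(x_1)<\phi_{13}(x_2).
\end{gathered}
$$
*This holds in particular if $\phi_{12}$ and $\phi_{23}$ are both strictly increasing along $x_1,\dots,x_4$.*

*Proof.* Put $u_j=c(\cdot,y_j)-\mu_j$, with the $\mu_j$ chosen so that
$$
u_1-u_2=\phi_{12}-\phi_{12}(x_2),\qquad u_2-u_3=\phi_{23}-\phi_{23}(x_3).
$$
At $x_1$ we have $u_1<u_2$, and $u_1-u_3<\phi_{13}(x_1)-\phi_{13}(x_2)<0$. At $x_2$ we have $u_1=u_2<u_3$. At $x_3$ we have $u_2=u_3<u_1$. At $x_4$ we have $u_3<u_2<u_1$. Take $\lambda_i=\min_ju_j(x_i)$ and apply Lemma 2.2. ∎

## 3. Surfaces on which the projected tree never crosses

Let us call the pair $(\Omega,f)$ *non-crossing* if $\bar H$ is non-crossing in every generic instance.

### 3.1. The case of constant curvature

**Proposition 3.1.** *If $K$ is constant and $\Omega$ is not a sphere, then $(\Omega,f_K)$ is non-crossing.*

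*Proof.* Rescale so that $K\in\{0,1,-1\}$. For $K=\pm1$, realise the universal cover as the sphere or the hyperboloid, with the bilinear form $\langle\tilde x,\tilde y\rangle$ equal to the cosine or the hyperbolic cosine of the distance.

Fix a lift $\tilde y$ of a point $y$. Let $\mathcal D$ be the set of points strictly closer to $\tilde y$ than to all its other lifts. This set is convex, and it projects bijectively onto the complement of the cut locus of $y$. For the projective plane it is an open hemisphere. Hence the edge associated to $(x,y,x')$ is the projection of a segment of $\mathcal D$, and is a simple arc.

On $\mathcal D$ use the coordinate $\xi=\tilde x$ if $K=0$, and $\xi=\tilde x/\langle\tilde x,\tilde y\rangle$ otherwise. Geodesics are straight in this coordinate. For $\phi=\phi_{y,y'}$ we have, respectively for $K=0,-1,1$,
$$
\phi=\max\tfrac12\big(|\xi-\tilde y|^2-|\xi-\tilde y'|^2\big),\qquad -e^{-\phi}=\max\big(-\langle\xi,\tilde y'\rangle\big),\qquad e^{\phi}=\max\,\langle\xi,\tilde y'\rangle,
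$$
where the maxima run over the lifts $\tilde y'$ of $y'$. In each case a strictly increasing function of $\phi$ is convex in $\xi$. Thus $\phi\le\max\{\phi(x),\phi(x')\}$ on the edge. The inequality is strict at interior points whenever $\phi(x)\neq\phi(x')$.

Now consider the edges associated to $b\ne b'$ in a generic instance. The function $\psi$ of (3) takes distinct values at distinct points $x_a$, by genericity along 4-cycles. So $\psi\le0$ on the first edge, strictly in its interior. By symmetry $\psi\ge0$ on the second edge, strictly in its interior. A common point must then be an endpoint of both. ∎

### 3.2. Level sets must be geodesics

**Lemma 3.2.** *For any $(\Omega,f)$ and $y\ne y'$, the function $\phi_{y,y'}$ is not constant on any non-empty open set. Consequently, generic instances are dense.*

*Proof.* Let $x$ avoid $y$, $y'$ and their cut loci. Let $v,v'$ be the unit gradients at $x$ of $d(\cdot,y)$ and $d(\cdot,y')$. If $v\ne v'$, then in the direction $v-v'$ the first distance increases and the second decreases, so $\phi_{y,y'}$ is strictly increasing.

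If $v=v'$, then $y$ and $y'$ lie on a single minimising geodesic issued from $x$. In this case the minimising geodesic between $y$ and $y'$ is unique, and $x$ lies on its extension, which is a null set. This proves the first claim.

As a function of one of its $A$-points, an alternating sum along a cycle is of the form $\phi_{y,y'}+\text{const}$. Its zero set is thus closed with empty interior, which gives the second claim. ∎

Since $c$ is symmetric, the lemma also applies with the two classes of points exchanged.

**Lemma 3.3.** *Suppose that no generic instance with $n=3$ has a transversal crossing. Let $x$ avoid $y$, $y'$ and their cut loci, and suppose that the gradients of the two distances differ at $x$. Then $\phi=\phi_{y,y'}$ is constant on some geodesic segment with midpoint $x$.*

*Proof.* Take a small strongly convex ball $\mathbb B$ around $x$ that avoids $y$, $y'$ and their cut loci. We claim that
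$$
\phi(z)\le\max\{\phi(x_1),\phi(x_2)\}\qquad\text{for } z\in[x_1,x_2]\subset\mathbb B. \tag{4}
$$
Suppose not. By Lemma 3.2, after moving $y'$ slightly and relabelling, we have $\phi(x_1)<\phi(x_2)<\phi(z)$. Set $y_1=y$. By the same lemma we can choose $y_2,y_3$ with $\phi_{23}(x_2)<\phi_{23}(z)$, so close to $y'$ that $\phi_{12}$ and $\phi_{13}$ satisfy the same two inequalities as $\phi$. Then choose $x_3,x_4$ very close to $z$, on opposite sides of $[x_1,x_2]$, with $\phi_{23}(x_3)<\phi_{23}(x_4)$.

By Lemma 2.4, $\bar H$ is the path $(x_1,x_2,x_3,x_4)$. Its first and last edges are drawn as the minimising segments, because these lie in the complements of the cut loci of $y_1$ and $y_3$ respectively, which are contractible. The two segments cross transversally. All the conditions used are open, so the instance can be made generic. This contradiction proves (4).

Exchanging $y$ and $y'$ gives (4) for $-\phi$. Hence the level set of $\phi$ through $x$ is convex in $\mathbb B$. On a small circle around $x$, the function $\phi-\phi(x)$ takes both signs, so it vanishes at two distinct points. These must be diametrically opposite. Otherwise the level set would contain a non-degenerate triangle, against Lemma 3.2. ∎

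### 3.3. The curvature and the cost

**Lemma 3.4.** *If no generic instance with $n=3$ has a transversal crossing, then $K$ is constant.*

*Proof.* Let $v$ be a unit vector at $x$, and take $y,y'=\exp_x(\pm rv)$ with $r$ small. By Lemma 3.3, $d(\cdot,y)=d(\cdot,y')$ along a geodesic through $x$. Comparing first derivatives, this geodesic is orthogonal to $v$. Comparing second derivatives gives $k(r,v)=k(r,-v)$, where $k(r,v)$ is the curvature at $x$ of the circle with centre $\exp_x(rv)$ and radius $r$.

Now $k(r,v)=J'(r)/J(r)$, where $J(0)=0$, $J'(0)=1$ and $J''(t)+K(\exp_x((r-t)v))J(t)=0$. Expanding,
$$
k(r,v)=\frac1r-\frac{K(x)}3\,r-\frac{dK_x(v)}{12}\,r^2+O(r^3).
$$
Hence $dK_x(v)=0$. ∎

**Lemma 3.5.** *Under the same hypothesis, $\Omega$ is not a sphere, and $f$ is an affine function of $f_K$.*

*Proof.* Let $r_*=\operatorname{diam}\Omega$ if $K\le0$, and $r_*=\pi/(2\sqrt K)$ if $K>0$. Put $F=f\circ f_K^{-1}$ on the interval $f_K((0,r_*))$.

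Fix $r_1,r_2\in(0,r_*)$. There is a point $x$, and a short open arc of directions at $x$, whose geodesics minimise beyond both lengths. For distinct $v_1,v_2$ in this arc, set $y_i=\exp_x(r_iv_i)$. Let $t\mapsto\exp_x(te)$, with $|e|=1$, be the geodesic given by Lemma 3.3. Along it, consider $\sigma_i(t)=f_K(d(\cdot,y_i))$. The law of cosines gives
$$
\ddot\sigma_i=1+K\dot\sigma_i^2,\qquad \alpha_i:=\dot\sigma_i(0)=-f_K'(r_i)\langle v_i,e\rangle. \tag{5}
$$
As $F(\sigma_1)-F(\sigma_2)$ is constant, we have $\sigma_2=\Psi(\sigma_1)$, where
$$
\Psi(\sigma)=F^{-1}\big(F(\sigma)-f(r_1)+f(r_2)\big).
$$
This increasing function does not depend on $v_1,v_2$.

If $\alpha_1=0$, then $\sigma_1$ has a local minimum at $0$. So does $\sigma_2$, whence $\alpha_2=0$, and both $v_i$ are orthogonal to $e$. This is impossible. Thus $\alpha_1\ne0$, and $\Psi$ is smooth near $\sigma_1(0)$. Differentiating twice and using (5), we find at that point
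$$
\alpha_2=\Psi'\alpha_1,\qquad 1-\Psi'=\alpha_1^2\,\big(\Psi''+K\Psi'-K\Psi'^2\big).
$$
If $\Psi'\neq1$, these equations determine $|\langle v_1,e\rangle|$ and $|\langle v_2,e\rangle|$. The angle between $v_1$ and $v_2$ could then take only finitely many values, whereas it ranges over an interval. Hence $\Psi'=1$ and $\alpha_1=\alpha_2$. By uniqueness in (5), $\sigma_1-\sigma_2$ is constant.

We have shown that $F(f_K(r_1)+\tau)-F(f_K(r_2)+\tau)$ is constant for small $\tau$. Since $r_1,r_2$ are arbitrary, every increment $F(\cdot+h)-F(\cdot)$ is locally constant, hence constant. As $F$ is continuous, it is affine.

Finally, on a sphere $r_*$ is smaller than the diameter, while $f_K(r)\to\infty$ as $r\uparrow r_*$. This contradicts the continuity of $f$. In all other cases $r_*=\operatorname{diam}\Omega$. ∎

Increasing affine changes of the cost do not alter the optimal matchings. Proposition 3.1 and the last two lemmas therefore give the classification.

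**Theorem 3.6.** *Let $\Omega$ be a smooth complete connected Riemannian surface without boundary, and let $f:(0,\operatorname{diam}\Omega)\to\mathbb R$ be continuous and strictly increasing. The following are equivalent:*

1. *$\bar H$ is non-crossing in every generic instance;*
2. *no generic instance with $n=3$ has a transversal crossing;*
3. *$K$ is constant, $\Omega$ is not a sphere, and $f=\alpha f_K+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.*

## 4. The length of the edges at $p=2$

In the rest of the paper $\Omega$ is closed, $c=d^2/2$, and $m=\rho\,\mathrm{vol}$ is a probability measure with $\rho$ smooth and positive. Constants $C$ depend only on $(\Omega,\rho)$ and may change from line to line.

We write $m_X,m_Y$ for the empirical probability measures of the two sets of points. The inequality $W_\infty(m_X,m)\le\varepsilon$ means that some coupling of $m_X$ and $m$ moves no mass farther than $\varepsilon$.

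We use two classical facts.

* **Jörgens' theorem**, for generalised solutions [19, 20]. If $\Psi:\mathbb R^2\to\mathbb R$ is convex and $|\partial\Psi(E)|=|E|$ for all Borel sets $E$, then $\Psi$ is a quadratic polynomial.
* The Green function $G$ of $-\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$ on $\Omega$ satisfies $|\nabla_zG(x,z)|\le C/d(x,z)$.

We also need an elementary estimate, of a kind used in [21].

**Lemma 4.1.** *If $\Psi$ is convex near the closure of a Euclidean disc $\mathbb B(z,4t)$, then*
$$
\operatorname{diam}\partial\Psi(\mathbb B(z,t))\le Ct^{-1}\,\Delta\Psi(\mathbb B(z,4t)).
$$

*Proof.* Subtract a supporting affine function, so that $\Psi\ge0=\Psi(z)$. The mean $I(\tau)$ of $\Psi$ on the circle of radius $\tau$ is convex in $\tau$ and vanishes at $0$. Hence
$$
I(4t)\le4t\,I'(4t^-)=\frac1{2\pi}\Delta\Psi(\mathbb B(z,4t)).
$$
As $\Psi$ is non-negative and subharmonic, the Poisson formula gives $\Psi\le3I(4t)$ on $\mathbb B(z,2t)$. Every subgradient at a point of $\mathbb B(z,t)$ thus has norm at most $3I(4t)/t$. ∎

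**Theorem 4.2.** *If a generic instance satisfies $W_\infty(m_X,m),W_\infty(m_Y,m)\le\varepsilon\le\frac12$, then*
$$
d(x_a,y_b)\le C\varepsilon\log(1/\varepsilon)\qquad\text{for all }(a\,b)\in H.
$$

*Proof.* Let $u(x)=\min_b\,[c(x,y_b)-\mu_b]$. Let $\Sigma$ be the compact set of the pairs $(x,y_b)$, with $x\in\Omega$, for which $b$ attains the minimum. This set is $c$-cyclically monotone and contains the edges of $H$. Hence it supports the optimal coupling $\gamma$ of Lemma 2.2.

Let $D=d(x_0,y_0)$ be the maximum of $d$ on $\Sigma$. Suppose, for a contradiction, that $D/(\varepsilon\log(1/\varepsilon))\to\infty$ along a sequence of instances. Then $\varepsilon\to0$ and $\varepsilon/D\to0$. We pass to subsequences freely.

*Step 1: $D\to0$.* The cost of $\gamma$ is at most $2\varepsilon^2$, so $\gamma$ converges to the diagonal coupling of $m$. Every pair $(z,z)$ is therefore a limit of pairs in $\Sigma$. If $(x_0,y_0)\to(x,y)$, monotonicity gives $c(x,y)\le c(x,z)+c(z,y)$ for all $z$. Taking for $z$ a midpoint, we get $x=y$.

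For $(x,y)\in\Sigma$ we may now define the displacement $v(x,y)=\exp_x^{-1}y$. It equals $-\nabla u(x)$ wherever the Lipschitz function $u$ is differentiable. Let $e$ be the unit vector $v(x_0,y_0)/D$, extended near $x_0$ by radial parallel transport.

*Step 2: for each fixed $R\ge1$,*
$$
\sup\big\{|v(x,y)-De|:\ (x,y)\in\Sigma,\ d(x,x_0)\le RD\big\}=o(D). \tag{6}
$$
Take normal coordinates at $x_0$ and dilate them by $1/D$. The cost $c/D^2$ converges locally uniformly to $\frac12|x-y|^2$. Along a subsequence, $\Sigma$ converges in the sense of Kuratowski to a closed set $\Sigma_\infty\subset\mathbb R^2\times\mathbb R^2$. This set is cyclically monotone, its first projection is onto, and $|x-y|\le1$ on it. By Rockafellar's theorem, $\Sigma_\infty\subseteq\partial\Psi$ for a finite convex function $\Psi$ on $\mathbb R^2$.

The measures $\gamma/(\rho(x_0)D^2)$ converge vaguely to a measure $\gamma_\infty$ carried by $\Sigma_\infty$. Both its marginals are Lebesgue measure, because $\varepsilon/D\to0$ and the rescaled displacements are bounded. Almost every $y$ is a subgradient of $\Psi$ at no more than one point. Hence, for Borel sets $E$,
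$$
|\partial\Psi(E)|=\gamma_\infty(\mathbb R^2\times\partial\Psi(E))=\gamma_\infty(E\times\mathbb R^2)=|E|.
$$
By Jörgens' theorem, $\nabla\Psi(x)-x$ is affine. It is also bounded, so it is constant. This proves (6).

From now on $r=RD$. The constants below do not depend on $R$.

*Step 3: on average, the displacement oscillates by $O(\varepsilon)$ at scale $\varepsilon$.* For $z\in\Omega$, consider the vectors $v(x,y)$ with $(x,y)\in\Sigma$ and $d(x,z)\le\varepsilon$, transported to $z$. Let $\omega(z)$ be the diameter of this set. We claim that
$$
\int_{\mathbb B(o,r)}\omega\,dm\le C\varepsilon r^2\qquad\text{for every }o\in\Omega. \tag{7}
$$
Use normal coordinates at $o$. On $\mathbb B(o,3r)$, only the points $y_b\in\mathbb B(o,4r)$ contribute to $u$, and for these the Hessian of $c(\cdot,y_b)$ is close to the identity. Thus $\Phi=|x|^2-u$ is convex and $Cr$-Lipschitz on this ball. For $(x,y)\in\Sigma$, the vector $2x-\partial_xc(x,y)$ is a subgradient of $\Phi$ at $x$. Lemma 4.1 gives
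$$
\omega(z)\le C\varepsilon+C\varepsilon^{-1}\Delta\Phi(\mathbb B(z,8\varepsilon)).
$$
The Lipschitz bound gives $\Delta\Phi(\mathbb B(o,2r))\le Cr^2$, and (7) follows by Fubini's theorem.

*Step 4: a test function.* Let $V$ be $e$ times a non-negative bump function of $m$-integral 1, supported in $\mathbb B(x_0,r)$, with $|\nabla^jV|\le Cr^{-2-j}$ for $j\le2$. Define
$$
\zeta(x)=\int\langle\nabla_zG(x,z),V(z)\rangle\,dm(z),\qquad \chi(x)=\frac1{r+d(x,x_0)}.
$$
Then $\operatorname{div}(\rho\nabla\zeta)=\operatorname{div}(\rho V)$ and $|\zeta|\le C\chi$. Interior Schauder estimates, on balls of radius a small multiple of $1/\chi$, give $|\nabla^j\zeta|\le C\chi^{1+j}$ for $j=1,2$.

The function $\chi$ changes by a bounded factor over distances $O(r)$. Integrating, and using (7) on a covering by balls of radius $r$ with bounded overlap, we get
$$
\int\chi^3dm\le\frac Cr,\qquad\int\chi^2dm\le C\log\frac1\varepsilon,\qquad\int\omega\chi^2dm\le C\varepsilon\log\frac1\varepsilon .
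$$
Coupling each empirical measure to $m$ gives
$$
\Big|\int\big(\zeta(y)-\zeta(x)\big)\,d\gamma\Big|=\Big|\int\zeta\,d(m_Y-m_X)\Big|\le C\varepsilon\log\frac1\varepsilon .
$$
Next, glue the couplings to obtain a random triple $(z,x,y)$ with $z\sim m$, $(x,y)\sim\gamma$ and $d(z,x)\le\varepsilon$. By Taylor's formula, almost surely
$$
\big|\zeta(y)-\zeta(x)+\langle\nabla\zeta(z),\nabla u(z)\rangle\big|\le CD^2\chi(z)^3+C\omega(z)\chi(z)^2 .
$$
Finally, the equation for $\zeta$ and (6) give
$$
-\int\langle\nabla\zeta,\nabla u\rangle\,dm=-\int\langle V,\nabla u\rangle\,dm=(1+o(1))D.
$$
Altogether $(1+o(1))D\le C\varepsilon\log(1/\varepsilon)+CD/R$. Choosing $R\ge2C$ gives the contradiction. ∎

## 5. Non-crossing projected trees in random instances

### 5.1. Generalities

Let the $2n+1$ points be i.i.d. with law $m$. The instance is almost surely generic. Indeed, for $y\ne y'$, the gradient of $\phi_{y,y'}$ does not vanish outside the cut loci, so its level sets are null.

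We use the following result [12, 13]. For every $\beta>1$ there is a constant $C_\beta$ such that the empirical measure of $n$ i.i.d. points of law $m$ is within $C_\beta(\log n)^{3/4}n^{-1/2}$ of $m$ in $W_\infty$, with probability at least $1-C_\beta n^{-\beta}$.

Take $\beta=10$, and call $\mathcal E_n$ the event that this bound holds for both $m_X$ and $m_Y$. Then $\mathbb P(\mathcal E_n^c)\le Cn^{-10}$. By Theorem 4.2, for a suitable constant $C_0$ and
$$
\delta=C_0\frac{(\log n)^{7/4}}{\sqrt n},
$$
on $\mathcal E_n$ all edges of $H$, and both $W_\infty$ distances, are at most $\delta$. For large $n$, the edges of $\bar H$ are then minimising geodesics of length at most $2\delta$.

In normal coordinates at a point $o$, the cost is smooth near the origin and has the Taylor expansion
$$
c(x,y)=\tfrac12|x-y|^2-\tfrac16K(o)\,(x\wedge y)^2+O\big((|x|+|y|)^5\big), \tag{8}
$$
uniformly in $o$. Let $\mathbb B$ be a ball of radius $O(\delta)$ around $o$. On $\mathbb B$ we have $\partial_x\partial_yc=-I+O(\delta^2)$, while the third derivatives of $c$ and the Christoffel symbols are $O(\delta)$. Introduce the symbol
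$$
[x,x';y,y']=\phi_{y,y'}(x')-\phi_{y,y'}(x).
$$
For points in $\mathbb B$, and any interval $J\subset\mathbb R$, we obtain
$$
[x,x';y,y']=\langle x-x',y-y'\rangle+O\big(\delta^2|x-x'|\,|y-y'|\big), \tag{9}
$$
$$
|\nabla^2\phi_{y,y'}|\le C\delta\,d(y,y'), \tag{10}
$$
$$
m\{x\in\mathbb B:\phi_{y,y'}(x)\in J\}\le\frac{C\delta\,|J|}{d(y,y')}. \tag{11}
$$
For (11), integrate along the lines parallel to $y'-y$, on which $\phi_{y,y'}$ has slope at least $|y-y'|/2$. These estimates hold equally with the two classes of points exchanged.

### 5.2. A crossing needs three small reduced costs

**Lemma 5.1.** *On $\mathcal E_n$, suppose that the edges of $\bar H$ associated to $(x_1,y,x_2)$ and $(x_3,y',x_4)$ have no common vertex and intersect. Let $\psi$ be as in (3). Then at least three of the four numbers $|\psi(x_i)|$ are at most $C\delta^3d(y,y')$.*

*Proof.* All six points are within $5\delta$ of $x_2$. Parametrise both edges by $[0,1]$, and let $t,t'$ be the parameters of a common point. By (10), along the first edge $\psi$ differs from its linear interpolation by at most $\sigma t(1-t)$, where $\sigma=C\delta^3d(y,y')$. The same holds along the second edge. With the signs given by (3), we get
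$$
(1-t)|\psi(x_1)|+t|\psi(x_2)|+(1-t')|\psi(x_3)|+t'|\psi(x_4)|\le\sigma\big[t(1-t)+t'(1-t')\big].
$$
By symmetry assume that $t(1-t)\ge t'(1-t')$. Then $0<t<1$, since the four endpoints are distinct. It follows that $|\psi(x_1)|$, $|\psi(x_2)|$ and $\min\{|\psi(x_3)|,|\psi(x_4)|\}$ are all at most $2\sigma$. ∎

The function $\psi$ depends on the whole instance through the gauge. Lemma 2.3 lets us control this dependence.

**Lemma 5.2.** *Fix distinct labels $a_1,\dots,a_4\in A$ and $b,b'\in B$. Consider the event that $\mathcal E_n$ holds, that $H$ contains a path $(a_1,b,a_2,\dots,a_3,b',a_4)$, and that the edges of $\bar H$ associated to $b$ and $b'$ intersect. Its probability is at most $C\delta^{16}\log(1/\delta)$.*

*Proof.* Write $x_i,y,y'$ for the six positions. On this event, $(a_1\,b)$ and $(a_4\,b')$ belong to both $M_{a_2}$ and $M_{a_3}$, by Lemma 2.2. By Lemma 2.3, $\lambda_{a_3}-\lambda_{a_2}$ equals the corresponding difference $\Theta$ for the instance with $x_1,x_4,y,y'$ deleted. Therefore
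$$
\psi(x)=c(x,y)-c(x,y')-c(x_2,y)+c(x_3,y')-\Theta .
$$
Take this formula as the definition of $\psi$ on the whole probability space, and condition on the smaller instance. Then $x_2,x_3,\Theta$ are fixed, while $x_1,x_4,y,y'$ remain independent with law $m$. Note that
$$
\psi(x_2)=c(x_3,y')-c(x_2,y')-\Theta,\qquad\psi(x_3)=c(x_3,y)-c(x_2,y)-\Theta .
$$
So $\psi(x_2)$ depends only on $y'$, and $\psi(x_3)$ only on $y$.

It suffices to bound the probability that the six points are within $5\delta$ of $x_2$, and that three of the inequalities of Lemma 5.1 hold. Integrate first over $x_1,x_4$, and then over $y,y'$. Each of these four points contributes a factor $C\delta^2$. By (11), there are the following additional factors:

* the inequality at $x_1$, or at $x_4$, contributes $C\delta^2$;
* the inequality at $x_2$, or at $x_3$, implies $|\psi|\le C\delta^4$ there, and contributes $Cq$, where $q=\min\{1,\delta^3/d(x_2,x_3)\}$.

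These bounds do not involve $\Theta$. Integrating over $x_3\in\mathbb B(x_2,5\delta)$, we have
$$
\int q\,dm\le C\delta^4,\qquad\int q^2\,dm\le C\delta^6\log(1/\delta).
$$
The total is at most $C\delta^8\big(\delta^4\cdot\delta^4+\delta^2\cdot\delta^6\log(1/\delta)\big)$. ∎

**Theorem 5.3.** *Let $\Omega$ be a closed connected Riemannian surface, let $c=d^2/2$, and let the $2n+1$ points be i.i.d. with a smooth positive density. Then, for $n\ge2$,*
$$
\mathbb P(\bar H\text{ has a crossing})\le C\,\frac{(\log n)^{29}}{n^2}.
$$
*In particular, almost surely $\bar H$ is non-crossing for all large $n$.*

*Proof.* We may assume that $n$ is large. On $\mathcal E_n$ the edges are short minimising geodesics, hence simple. Two of them with a common vertex meet elsewhere only if three points lie on a short geodesic, which has probability zero.

Two edges without a common vertex are the first and last edges of a path in the tree. Summing Lemma 5.2 over the labels, the probability of a crossing is at most $Cn^6\delta^{16}\log(1/\delta)+Cn^{-10}$, which is the stated bound. The last assertion follows from the Borel–Cantelli lemma. ∎

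## 6. Optimality of the exponent

Assume now that $\Omega$ is not flat, and fix a small disc $U$ on which $|K|\ge K_0>0$. We will attach a crossing path, made of six new points, to the tree of a typical instance, without altering its gauge. We use the scales
$$
L=n\delta^2,\qquad g=\delta^2L^{-4},\qquad\eta=\delta L^{-5},\qquad h=\delta L^{-11}.
$$
Since $L$ is of order $(\log n)^{7/2}$, we have $\eta\delta=o(g)$, $h\delta=o(\eta^2)$ and $\delta^5=o(h^4)$. Throughout, $n$ is large.

### 6.1. Room for a pendant subtree

Call a pair $(a,b)\notin H$ *bad* if $s_{ab}<g$. Call $a\in A$ *good* if $x_a\in U$, the degree of $a$ is at most 2, and neither $a$ nor any of its neighbours in $H$ belongs to a bad pair.

**Lemma 6.1.** *On $\mathcal E_n$, every pair $(a,b)\notin H$ which is not bad satisfies*
$$
s_{ab}\ge\frac g{C\delta}\big(d(x_a,y_b)+\delta\big). \tag{12}
$$
*With probability tending to 1, $\mathcal E_n$ holds and there are at least $n/C$ good vertices.*

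*Proof.* Work on $\mathcal E_n$. If $(a'\,b)\in H$, then
$$
s_{ab}=c(x_a,y_b)-c(x_{a'},y_b)-(\lambda_a-\lambda_{a'}). \tag{13}
$$
As $s_{ab}\ge0$, we get $\lambda_a-\lambda_{a'}\le8\delta^2$ whenever $d(x_a,x_{a'})\le3\delta$. Every point of $\Omega$ is within $\delta$ of some $A$-point. Chaining along a geodesic thus gives $|\lambda_a-\lambda_{a'}|\le C\delta(d(x_a,x_{a'})+\delta)$ for all $a,a'$. By (13),
$$
s_{ab}\ge\tfrac12d(x_a,y_b)^2-C\delta\big(d(x_a,y_b)+\delta\big).
$$
Together with $s_{ab}\ge g$, this proves (12). It also shows that bad pairs have $d(x_a,y_b)\le C\delta$.

Given a bad pair, let $a'$ be the neighbour of $b$ on the path towards $a$, and let $a''$ be its other neighbour. Then $(a''\,b)\in M_a\cap M_{a'}$. By Lemma 2.3, the difference $\lambda_a-\lambda_{a'}$ in (13) can be computed without $x_{a''}$ and $y_b$.

Fix the four labels and condition on all the other points, as in Lemma 5.2. The point $x_{a''}$ contributes $C\delta^2$. By (11), the point $y_b$ contributes $C\delta g/d(x_a,x_{a'})$. Integrating over $x_{a'}\in\mathbb B(x_a,C\delta)$ gives $C\delta^4g$. The expected number of bad pairs on $\mathcal E_n$ is therefore at most $Cn^4\delta^4g=Cn/L=o(n)$. Each bad pair disqualifies at most three vertices.

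On $\mathcal E_n$, both $U$ and its $2\delta$-neighbourhood contain $(m(U)+o(1))n$ of the $A$-points. The edges of $\bar H$ with an endpoint in $U$ form a forest on the points of that neighbourhood. Hence the mean degree in $U$ is at most $2+o(1)$. All degrees are at least 1, so a fraction at least $\frac12-o(1)$ of these vertices have degree at most 2. Markov's inequality for the number of bad pairs completes the proof. ∎

**Lemma 6.2.** *On $\mathcal E_n$, let $a$ be good, and take normal coordinates at $x_a$. There are discs $Q_X,Q_Y\subset\mathbb B(0,2\delta)$ of radius $h$, with $Q_X$ at distance at least $h$ from the origin, which have the following property. Add three $A$-points in $Q_X$ and three $B$-points in $Q_Y$, so that the enlarged instance is generic. Then its matching tree is $H\cup H'$, where $H'$ is the matching tree of $x_a$ and the six new points.*

*Proof.* Let $b$ be a neighbour of $a$, and let $a'$ be the other neighbour of $b$. The positions of the (at most two) neighbours of $a$ lie on a line. Call $e$ a unit normal to this line.

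The unit vectors $v$ with $\langle v,x_{a'}\rangle\le-\frac12|x_{a'}|$ form an arc of $120$ degrees. Hence one of them satisfies $\langle v,e\rangle\ge\frac12$, after possibly reversing $e$. Set
$$
Q_X=\mathbb B(\eta e,h),\qquad Q_Y=\mathbb B(y_b+\eta v,h).
$$
We claim that, for $x\in Q_X$, $y\in Q_Y$, and all old vertices $i\in A\smallsetminus a$ and $j\in B$,
$$
c(x_i,y)-\lambda_i-\big(c(x_a,y)-\lambda_a\big)=s_{ib}+[x_a,x_i;y,y_b]>0, \tag{14}
$$
$$
c(x,y_j)-\mu_j-\big(c(x,y)-c(x_a,y)+\lambda_a\big)=s_{aj}+[x,x_a;y,y_j]>0. \tag{15}
$$
The two equalities follow from the definitions and from $s_{ab}=0$.

For $i=a'$, the bracket in (14) is at least $(\frac12-o(1))\eta|x_{a'}|$, by (9). For $j$ a neighbour of $a$, the bracket in (15) is at least $\frac12\eta^2-Ch\delta-C\delta^4>0$. In all other cases, the brackets are bounded in absolute value by $C\eta(d(x_i,y_b)+\delta)$ and $C\eta(d(x_a,y_j)+\delta)$ respectively. By (12), the reduced costs exceed these bounds. This proves the claim.

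Now normalise the gauge of $H'$ so that it has the same value $\lambda_a$, and combine the two gauges. A new $B$-point $y$ has $\mu_y\le c(x_a,y)-\lambda_a$. By (14), its reduced costs to all old vertices $i\neq a$ are positive. If $y$ is a neighbour of $a$ in $H'$, each new $A$-point $x$ has $\lambda_x\le c(x,y)-c(x_a,y)+\lambda_a$. By (15), its reduced costs to all old $B$-vertices are positive.

The zero set of the reduced costs is thus exactly $H\cup H'$, and Lemma 2.2 applies. ∎

### 6.2. A family of crossing paths

Let $\mathcal G$ be the set of the tuples $(x_1,\dots,x_4;y_1,y_2,y_3)$ of points within $2\delta$ of $x_1$ which satisfy the following condition. In normal coordinates at $x_1$, with first axis through $x_2$, the second coordinate of $x_3$ and the first coordinates of $y_2-y_1$ and $y_3-y_2$ are at most $C_1\delta^3$ in absolute value. Here $C_1$ is a large constant. Then
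$$
m^{\otimes7}(\mathcal G)\le C\delta^{18}. \tag{16}
$$

**Lemma 6.3.** *Let $x_1=x_a$, $Q_X$ and $Q_Y$ be as in Lemma 6.2. There is a subset of $Q_X^3\times Q_Y^3$, of $m^{\otimes6}$-measure at least $h^{18}/C$, on which the seven points belong to $\mathcal G$, their matching tree is the path $(x_1,y_1,\dots,y_3,x_4)$, and $[x_1,x_2]$ crosses $[x_3,x_4]$ transversally.*

*Proof.* Put $k=h/20$, $K=K(x_1)$ and $\kappa=K_0k^2/3$. We choose the points one after the other.

Take $x_2$ within $h/2$ of the centre of $Q_X$, and rotate the axes so that $x_2=(\ell,0)$, with $\ell\ge20k$. Write $y_j=(\xi_j,q_j)$. Take $y_1$ within $h/2$ of the centre of $Q_Y$, with $|q_1|\ge5k$, and orient the second axis so that $Kq_1<0$. For $j=1,2$, take $q_{j+1}-q_j\in[k,2k]$. Then
$$
\kappa_j:=\tfrac16K\,(q_j^2-q_{j+1}^2)\in[\kappa,C\delta^2].
$$
The remaining choices are
$$
\begin{aligned}
\xi_{j+1}-\xi_j&=\kappa_j\ell+\nu_j,&&\nu_j\in[\kappa k,2\kappa k],\\
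x_3&=(\ell-t,-\beta),&&t\in[k,2k],\quad\beta\in(0,\kappa k],\\
x_4&\in[\ell-2k,\ell-k]\times[k,2k].
\end{aligned}
$$
All the points lie in the required discs, and the tuple is in $\mathcal G$. Each of $x_2,y_1,x_4$ ranges over an area of order $h^2$, and each of $y_2,y_3,x_3$ over an area of order $h^4$. This gives the bound on the measure.

Let $\phi=\phi_{j,j+1}-\phi_{j,j+1}(x_1)$, for $j=1$ or $2$. By (8), for $|\tau|\le2\delta$ and $\beta=O(\delta^3)$,
$$
\phi(\tau,-\beta)=\kappa_j\tau(\ell-\tau)+\nu_j\tau-\beta(q_{j+1}-q_j)+O(\delta^5).
$$
It follows that
$$
\phi(x_2)\ge20\kappa k^2-O(\delta^5),\qquad\phi(x_3)-\phi(x_2)\ge14\kappa k^2-O(\delta^5).
$$
Again by (8), $\phi(x_3)=O(\delta^4)$ and $\phi(x_4)\ge k^2-O(\delta^4)$. Since $\delta^5=o(\kappa k^2)$, both $\phi_{12}$ and $\phi_{23}$ are strictly increasing along $x_1,\dots,x_4$. By Lemma 2.4 the tree is the required path.

The edge $[x_1,x_2]$ is a segment of the first axis. The geodesic $[x_3,x_4]$ deviates from a straight segment by $O(\delta k^2)$ in position, and by $O(\delta k)$ in direction. It therefore crosses that axis transversally, at an abscissa in $(0,\ell)$. ∎

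**Theorem 6.4.** *Under the hypotheses of Theorem 5.3, suppose that $\Omega$ is not flat. Then, for all large $n$, two edges of $\bar H$ cross transversally with probability at least $n^{-2}(\log n)^{-C}$.*

*Proof.* Consider a random instance of size $n+3$. Let $N$ be the number of labelled seven-point tuples which belong to $\mathcal G$ and form a path of the matching tree whose first and last projected edges cross transversally.

There are at least $n^6$ choices for the labels of the last six points of a tuple. For each choice, the remaining points form an independent random instance of size $n$. Lemmas 6.1, 6.2 and 6.3 then give
$$
\mathbb EN\ge\frac{n^7h^{18}}C=\frac{L^{-189}}{Cn^2}.
$$

It remains to pass from the mean to the probability. Let $N_2$ count the ordered pairs of tuples in $\mathcal G$ that have no label in common. By independence and (16),
$$
\mathbb EN_2\le C(n^7\delta^{18})^2=CL^{18}n^{-4}.
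$$
On $\mathcal E_{n+3}$, a ball of radius $10\delta$ contains at most $CL$ points. So a tuple in $\mathcal G$ shares a label with at most $\Lambda=CL^7$ tuples in $\mathcal G$. If $N>\Lambda$, each tuple counted by $N$ is disjoint from another one, and then $N\le N_2$. Therefore
$$
\mathbb EN\le\Lambda\,\mathbb P(N>0)+\mathbb EN_2+(n+4)^7\,\mathbb P(\mathcal E_{n+3}^c).
$$
The last two terms are $O(n^{-3})$. Hence $\mathbb P(N>0)\ge L^{-196}/(Cn^2)$, which proves the theorem and completes the proof of (1). ∎
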